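# A Quasi-polynomial Method for the $P_*$-matrix LCP without Positive Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic method is proposed for $P_*(\kappa)$-matrix linear complementarity problems with rational data in which $-M$ has no positive feedback cycle. This class contains every matrix that is a $P$-matrix by virtue of its signs alone. Within it, $\kappa$ can be exponential in the input length $L$, even after rescaling. The method finds an exact solution, or determines that there is none, in $L^{O(\log n)}$ bit operations, whatever the value of $\kappa$. It runs in polynomial time if the digraph of $M$ is strongly 2-connected or the bipartite graph of $I+M$ is planar. Corresponding bounds are proved for finding $\epsilon$-zeros of nonlinear maps whose partial difference quotients have a fixed sign-nonsingular pattern, with nonzero magnitudes between $1$ and $\Lambda$. The parameters $\Lambda$ and $\epsilon$ enter only through their logarithms.

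**Key Words:** linear complementarity problems, $P_*$-matrices, sign-nonsingular matrices, Pfaffian graphs, maximum entropy, polynomiality.

**Abbreviated Title:** LCP without positive feedback.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ such that

$$s=Mx+q,\qquad x\ge0,\qquad s\ge0,\qquad x^Ts=0. \tag{1.1}$$

Following Kojima, Megiddo, Noma and Yoshise [10], $M$ is a $P_*(\kappa)$-matrix if

$$(1+4\kappa)\sum_{i:\,x_i[Mx]_i>0}x_i[Mx]_i+\sum_{i:\,x_i[Mx]_i<0}x_i[Mx]_i\ge0,\qquad\forall x\in\mathbb R^n. \tag{1.2}$$

The union of these classes over $\kappa\ge0$ is denoted by $P_*$. It contains all $P$-matrices.

Potra and Sheng [17] gave an infeasible-interior-point method that does not use $\kappa$, and pointed out that its complexity still depends on $\kappa$. Ma, Végh and Vladu [13] recently obtained a dependence of order $\sqrt{1+\kappa}$. E.-Nagy and Végh [5] showed that $\kappa$ can be replaced by its best value under positive row scalings. All these bounds can be exponential in the input length $L$.

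In this paper we remove the dependence on $\kappa$ for matrices satisfying

$$(-1)^{k-1}m_{i_1i_2}m_{i_2i_3}\cdots m_{i_ki_1}\ge0\quad\text{for all }k\ge1\text{ and all distinct }i_1,\dots,i_k. \tag{1.3}$$

Condition (1.3) says that $-M$ has no positive feedback cycle. It holds exactly when every matrix with the signs of $M$ has nonnegative principal minors. If in addition the diagonal is positive, then $M$ is a $P$-matrix. The condition can be tested in polynomial time [15, 18].

Condition (1.3) puts no bound on $\kappa$. For example, let $\alpha>0$ and

$$M=\begin{pmatrix}1&\alpha&0\\0&1&\alpha\\ \alpha&0&1\end{pmatrix}.$$

Suppose $DM\in P_*(\kappa)$, where $D=\operatorname{diag}(d)$ and $d>0$. Taking $x=(-\alpha/2,1,0)$ in (1.2) gives $(1+4\kappa)d_2\ge\alpha^2d_1/4$. Multiplying the three cyclic versions of this inequality gives $1+4\kappa\ge\alpha^2/4$.

We prove that (1.1), with rational data and $M\in P_*$ satisfying (1.3), can be solved or shown to be unsolvable in $L^{O(\log n)}$ bit operations. The bound is polynomial if the digraph of $M$ is strongly 2-connected or the bipartite graph of $I+M$ is planar (Theorem 6.1). This follows from a theorem on nonlinear maps with a sign-nonsingular pattern and bounded slopes (Theorem 5.3). That theorem also gives approximate fixed points of Lipschitz maps without positive feedback (Corollary 5.4). The absence of positive feedback is a classical criterion for uniqueness of equilibria (cf. [20]).

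We know of no earlier quasi-polynomial bound for the class (1.3). The closest result is that of Kakimura [8] on sign-solvable LCPs, where the signs of $(M,q)$ determine the signs of the solution. Here $q$ is arbitrary. Polynomial algorithms are known for hidden $Z$-matrices [14], transposed hidden $K$-matrices [16] and Hessenberg $P$-matrices [6]. The recent algorithms for games (see [4]) use contraction in the maximum norm, which we do not assume. The root-finding bounds of [7] use other monotonicity conditions and have exponents that grow linearly with the dimension.

Our algorithm does not follow a path. It maintains consistent local distributions for the unknown solution, in the sense of Sherali and Adams [19]. It chooses them by maximum entropy, as in totally corrective boosting [21]. The search for a balanced query is related to the query algorithm of Chen, Li and Yannakakis [3]. We also use Cauchy's sign-counting argument on plane graphs, the probability bounds of Bukszár and Prékopa [2], and the structure theorem of Robertson, Seymour and Thomas [18] and McCuaig [15]. The main new step is to show that a sign count for local distributions yields a violated inequality that can be found in polynomial time.

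## 2 A Generic Maximum-entropy Algorithm

Throughout, $\|\cdot\|$ is the maximum norm and $[E]$ is the indicator of $E$. A *sign pattern* is a matrix $A\in\{0,\pm1\}^{N\times N}$. Its bipartite graph $G(A)$ joins row $i$ to column $j$ when $a_{ij}\ne0$. We use the following standard notions and facts (see [1, 12]).

- $A$ is *sign-nonsingular* (SNS) if every real matrix with these signs is nonsingular. Equivalently, $G(A)$ has a perfect matching and all nonzero terms of $\det A$ have the same sign. Hence a square submatrix of an SNS pattern is SNS if both it and its complement have perfect matchings.
- A pattern of order $N\ge2$ is *fully indecomposable* if any $k$ columns, $1\le k<N$, meet at least $k+1$ rows. Equivalently, $G(A)$ is connected and each edge lies in a perfect matching. The graph is then 2-connected.
- A fully indecomposable pattern is a *brace* if any $k$ columns, $1\le k\le N-2$, meet at least $k+2$ rows. Equivalently, any two disjoint edges lie in a perfect matching.
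- An SNS pattern can be permuted in polynomial time to a block triangular form whose diagonal blocks are SNS and are either fully indecomposable or of order one. We call these its *blocks*.

Let $A$ be SNS and let $\Lambda\ge2$ be an integer. We denote by $\mathcal M(A,\Lambda)$ the set of maps $F:\mathbb R^N\to\mathbb R^N$ such that every difference quotient of $F_i$ in the $j$-th variable lies in $a_{ij}[1,\Lambda]$. Equivalently, for all $u,v$,

$$F(u)-F(v)=B(u-v), \tag{2.1}$$

where $B$ depends on $u,v$, has sign pattern $A$, and has nonzero entries of magnitude in $[1,\Lambda]$. For such a map,

$$F_i(u)-F_i(v)\ge\gamma_i(u-v),\qquad \gamma_i(w):=\sum_j\min\{a_{ij}w_j,\ \Lambda a_{ij}w_j\}. \tag{2.2}$$

We assume that $F$ can be evaluated at rational points to any requested tolerance. Put $\Delta=N!\,\Lambda^N$.

**Lemma 2.1** *Every $F\in\mathcal M(A,\Lambda)$ is a bijection, and $\|u-v\|\le\Delta\|F(u)-F(v)\|$.*

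*Proof.* The terms of $\det B$ do not cancel, so $|\det B|\ge1$. The inequality follows from Cramer's rule. Thus $F$ is continuous, injective and has closed range. The range is also open, by invariance of domain. □

In the rest of this section and in Section 3, $A$ is SNS and fully indecomposable. For $\sigma\in\{\pm1\}^N$, we call row $i$ *mixed* if the numbers $a_{ij}\sigma_j$ take both signs. The next lemma uses only full indecomposability.

**Lemma 2.2** *Fix a perfect matching. Any signs prescribed on a nonempty set $J$ of columns extend to a vector $\sigma$ for which every row matched to a column outside $J$ is mixed.*

*Proof.* The rows matched to the unassigned columns cannot meet only unassigned columns. So one of these rows meets an assigned column. Choose the sign of its matched column to make it mixed, and repeat. □

A *2-tree* is a graph grown from an edge $\{j_1,j_2\}$ by repeatedly joining a new vertex $l$ to both ends $l',l''$ of an existing edge. It can be grown from any of its edges. For signs $\tau$ on its vertices define

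$$\bar\psi^{\pm}(\tau)=[\tau_{j_1}=\tau_{j_2}=\pm1]-\sum_l[\tau_{l'}=\tau_{l''}=\pm1,\ \tau_l=\mp1],\qquad \chi=1-\bar\psi^+-\bar\psi^-. \tag{2.3}$$

By considering the first vertex that has the opposite sign, we see that

$$1-\sum_j[\tau_j=\mp1]\ \le\ \bar\psi^\pm(\tau)\ \le\ [\tau_j=\pm1\text{ for all }j]. \tag{2.4}$$

A *local family* on a finite set $U$ consists of a distribution $\pi_T$ on $U^T$ for every nonempty set $T$ of at most seven columns. We require that $\pi_{T'}$ be the marginal of $\pi_T$ whenever $T'\subset T$. Expectations of sums of terms involving at most seven coordinates each are then well defined.

A *certificate* for $A$ consists of a pattern $\hat A$ that agrees with $A$ on the support of $A$, together with a 2-tree on the support of each row of $\hat A$. It must satisfy

$$\sum_{i=1}^N\mathbb E\,\chi_i\le N-1\quad\text{for every local family on }\{\pm1\}, \tag{2.5}$$

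where $\chi_i$ is (2.3) for the $i$-th 2-tree, evaluated at $\tau_j=\hat a_{ij}\sigma_j$. Certificates are constructed in Section 4. For now we assume that one is given.

Let $u^*$ be the zero of $F$ and let $R\ge\|u^*\|$ be a positive integer. Define

$$U=\{-R+\tfrac12,\ -R+\tfrac32,\ \dots,\ R-\tfrac12\},\qquad \delta=\frac1{7N^2},\qquad \Gamma=4N\Lambda,\qquad \rho=\Gamma^{7N^4}.$$

Given a local family $\pi$ on $U$ and $y\in\mathbb Z^N$, put

$$\tau_{ij}=\hat a_{ij}\operatorname{sign}(u_j-y_j),\qquad \psi_i^\pm(y)=\mathbb E\,\bar\psi_i^\pm(\tau_{i\cdot}).$$

These quantities are linear in $\pi$. They depend only on the coordinates of $y$ in the support of row $i$ of $\hat A$. Below, $j$ ranges over that support.

**Lemma 2.3** *For all $y,y'\in\mathbb Z^N$,*

$$1-\sum_j\Pr[\tau_{ij}=\mp1]\le\psi_i^\pm(y)\le\min_j\Pr[\tau_{ij}=\pm1], \tag{2.6a}$$

$$|\psi_i^\pm(y)-\psi_i^\pm(y')|\le N\sum_j\Pr[u_j\text{ lies between }y_j\text{ and }y_j'], \tag{2.6b}$$

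$$\sum_i\big(\psi_i^+(y)+\psi_i^-(y)\big)\ge1. \tag{2.6c}$$

*Proof.* Grow the $i$-th 2-tree, drawing each new $u_l$ from its conditional distribution given $u_{l'},u_{l''}$. This gives a joint distribution with the prescribed marginals on all edges and triangles. Then (2.6a) follows from (2.4). Inequality (2.6b) holds because the values of $\bar\psi_i^\pm$ lie in an interval of length at most $N$. Finally, (2.6c) is (2.5). □

Given $\pi$, we restrict the thresholds to small sets. Choose $Q_j\subset\mathbb Z\cap[-R,R]$, containing $\pm R$, such that any two consecutive elements either differ by one or enclose mass at most $\delta/(4N^2)$ of $u_j$. The integers adjacent to the corresponding quantiles give such a set, of size $O(N^4)$.

Let $\tilde\psi_i^\pm$ be obtained by rounding each of the at most $N$ terms of $\psi_i^\pm$ to a nearest multiple of $\delta/(4N)$, and put

$$\mathcal K_i^\pm=\Big\{y\in\prod_jQ_j:\ \tilde\psi_i^\pm(y)\ge3\delta/2\Big\}.$$

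Both sets are nonempty, since they contain the points with $y_j=\mp\hat a_{ij}R$. Also $\psi_i^\pm\ge\delta$ on $\mathcal K_i^\pm$.

Let $H(\pi)$ be the sum of the entropies of the $\pi_T$. Let $\tilde F$ denote values of $F$ computed with error at most $1/2$, and let $\hat a_i$ be the $i$-th row of $\hat A$.

**Algorithm 2.4**

$\mathcal P\leftarrow$ the set of all local families on $U$;

**repeat**

1. *(entropy step)* Compute $\pi\in\mathcal P$ with $H(\pi)\ge\max_{\mathcal P}H-\delta^2/(8N^2)$.
2. For each $i$, find $y^+\in\mathcal K_i^+$ and $y^-\in\mathcal K_i^-$ that maximize $\gamma_i(y^+-y^-)$.
3. *(pair branch)* If this maximum is at least $4$ for some $i$, take that row and its pair. If $\tilde F_i(y^+)\ge1$, add to $\mathcal P$ the cut $\psi_i^+(y^+)\le0$. Otherwise add the cut $\psi_i^-(y^-)\le0$.
4. *(median branch)* If all the maxima are below $4$, let $m_j-\frac12\in U$ be a median of $u_j$, for each $j$. If $\|\tilde F(m)\|\le2N\Lambda\rho+1$, **return** $m$. Otherwise choose $i$ and a sign with $\pm\tilde F_i(m)>2N\Lambda\rho+1$, and add the cut $\psi_i^\pm(m\mp2\rho\hat a_i)\le0$.

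**end repeat**

## 3 Global Convergence and Polynomial Complexity

We first show that the cuts do not exclude the solution.

**Lemma 3.1** *Let $\hat u\in U^N$ satisfy $\|\hat u-u^*\|\le1/2$. The point mass at $\hat u$ satisfies every cut.*

*Proof.* Each cut has the form $\psi_i^\pm(y)\le0$ with $y$ integral and $\pm F_i(y)>0$. This follows from the slope bounds in the median branch. In the pair branch, if $\tilde F_i(y^+)<1$, then (2.2) gives $F_i(y^-)\le F_i(y^+)-4<0$.

Suppose $F_i(y)>0$ and all the $\tau_{ij}$ equal $+1$ at $\hat u$. Then $a_{ij}(u_j^*-y_j)\ge0$ for all $j$, so $F_i(u^*)>0$, which is false. The cut therefore holds by (2.4). The other sign is symmetric. □

The next lemma is the main step. If the pair branch fails, the local family is concentrated near a single point.

**Lemma 3.2** *If the median branch is taken, there is $z\in\mathbb Z^N$ such that*

$$\Pr[u_j>z_j+\rho]\le6N\delta,\qquad\Pr[u_j<z_j-\rho]\le6N\delta,\qquad j=1,\dots,N. \tag{3.1}$$

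*Proof.* Define an auxiliary map by

$$\Phi_i(v)=\max_{y^-\in\mathcal K_i^-}\gamma_i(v-y^-).$$

Bounds on difference quotients are preserved by taking maxima, so $\Phi\in\mathcal M(A,\Lambda)$. We claim that, for $y\in\mathbb Z^N$,

$$\Phi_i(y)\ge4\ \Rightarrow\ \psi_i^+(y)<2\delta,\qquad\quad\Phi_i(y)<0\ \Rightarrow\ \psi_i^-(y)<2\delta. \tag{3.2}$$

Suppose $\psi_i^+(y)\ge2\delta$. By (2.6a), $\hat a_{ij}y_j<R$ on the support of $\hat a_i$. Move each $y_j$ not in $Q_j$ to the next element of $Q_j$ in the direction $\hat a_{ij}$. By (2.6b), $\psi_i^+$ changes by at most $\delta/4$. Rounding its terms costs at most another $\delta/4$. So the new point $y^+$ lies in $\mathcal K_i^+$, and $\Phi_i(y)\le\Phi_i(y^+)<4$.

Similarly, if $\psi_i^-(y)\ge2\delta$, moving in the opposite directions gives $y^-\in\mathcal K_i^-$ with $\Phi_i(y)\ge\gamma_i(y-y^-)\ge0$. This proves (3.2).

By Lemma 2.1, $\Phi$ has a zero. Rounding it gives $z\in\mathbb Z^N$ with $\|\Phi(z)\|\le N\Lambda$. Among the $7N^4$ pairs $(r,t)=(\Gamma^{k-1},\Gamma^k)$, $1\le k\le7N^4$, there is one with

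$$\sum_{j=1}^N\Pr[\,r<|u_j-z_j|<t\,]\le\frac{N}{7N^4}=\frac\delta N. \tag{3.3}$$

Let $\omega\in\{\pm1\}^N$ and $y=z+t\omega$. Suppose that $a_{ij}\omega_j=+1$ for some $j$. Obtain $y'$ from $y$ by replacing $t$ with $r$ in all coordinates where $a_{ij}\omega_j=-1$. By (2.2),

$$\Phi_i(y')\ge-N\Lambda+t-N\Lambda r\ge2N\Lambda r\ge4.$$

Hence (3.2), (3.3) and (2.6b) give $\psi_i^+(y)<3\delta$. Symmetrically, $\psi_i^-(y)<3\delta$ if $a_{ij}\omega_j=-1$ for some $j$.

Now fix a column $j$, and let $i_0$ be its partner in a perfect matching. By Lemma 2.2, choose $\omega$ with $a_{i_0j}\omega_j=+1$ and all other rows mixed. Every term of (2.6c) except $\psi_{i_0}^-(y)$ is then below $3\delta$. Therefore $\psi_{i_0}^-(y)\ge1-6N\delta$, and (2.6a) yields

$$\Pr[a_{i_0j}(u_j-z_j)<t]\ge1-6N\delta.$$

Replacing $\omega$ by $-\omega$ gives the bound for the other tail. Since $t\le\rho$, (3.1) follows. □

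**Lemma 3.3** *Algorithm 2.4 stops after $O(N^{13}\ln(2R))$ iterations. Each iteration takes time polynomial in $N$, $\log\Lambda$ and $\log R$.*

*Proof.* Each cut is violated by the current $\pi$ by at least $\delta$. In the pair branch this follows from the definition of $\mathcal K_i^\pm$. In the median branch, $6N\delta<1/2$, so (3.1) gives $\|m-z\|\le\rho$. Then (3.1) and (2.6a) give

$$\psi_i^\pm(m\mp2\rho\hat a_i)\ge1-6N^2\delta=1/7\ge\delta.$$

Let $h$ and $h'$ be the maximum entropies before and after a cut, and let $\pi'$ attain $h'$. It exists by Lemma 3.1. A cut involves at most $N$ probabilities, so $\|\pi_T-\pi'_T\|_1\ge\delta/N$ for some $T$. The family $(\pi+\pi')/2$ was feasible before the cut. By Pinsker's inequality,

$$h\ge H\Big(\frac{\pi+\pi'}2\Big)\ge\frac{H(\pi)+h'}2+\frac{\delta^2}{8N^2}.$$

Hence $h'\le h-\delta^2/(8N^2)$. Since $0\le H\le7N^7\ln(2R)$, the iteration bound follows.

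The thresholds in the existing cuts divide $U$ into polynomially many intervals in each coordinate. Averaging each $\pi_T$ over products of these intervals preserves feasibility and does not decrease $H$. So only the masses $p_c$ of these product cells $c$ are needed, and

$$H=\sum_c\big(-p_c\ln p_c+p_c\ln|c|\big).$$

Inverse polynomial accuracy suffices in step 1. Approximating each summand by a concave piecewise linear function therefore turns that step into a linear program of polynomial size. Quantiles are computed from the cell masses.

In step 2, the objective and the two rounded sums consist of terms on the vertices, edges and triangles of a 2-tree. The partial rounded sums take polynomially many values. The step is solved by dynamic programming over the 2-tree. The state consists of the values of $y^+,y^-$ at the two ends of an edge, together with the two partial sums. □

From now on $0<\epsilon\le1$, and $\beta$ is a given integer such that $\Lambda$, $\|F(0)\|$ and $1/\epsilon$ are at most $2^\beta$.

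**Theorem 3.4** *Let $A$ be a fully indecomposable SNS pattern with a given certificate, and let $F\in\mathcal M(A,\Lambda)$. A point $u$ with $\|F(u)\|\le\epsilon$ can be found with $(N\beta)^{O(1)}$ bit operations and evaluations of $F$.*

*The evaluation points and $u$ have coordinates in $2^{-\beta'}\mathbb Z$ and norm at most $2^{\beta'}$, and tolerance $2^{-\beta'}$ suffices, where $\beta'=\beta+O(N^4\log(N\Lambda))$.*

*Proof.* Let $\lambda$ be the largest power of two not exceeding $\epsilon/(2N\Lambda\rho+2)$. Apply Algorithm 2.4 to $F(\lambda\,\cdot)/\lambda\in\mathcal M(A,\Lambda)$, with $R=\Delta2^\beta/\lambda$, and return $\lambda m$. □

## 4 Technical Results on Sign Patterns

In this section we construct certificates. For an edge $e$ of a 2-tree, let $\nu_e$ be the number of triangles containing it. Induction on the growth of the 2-tree gives

$$\chi(\tau)=\sum_e\Big(1-\frac{\nu_e}2\Big)\,[\tau\text{ differs at the ends of }e]. \tag{4.1}$$

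In particular, for a triangulated polygon, $\chi$ is half the number of sign changes around the boundary. Note also that (2.5) is preserved when rows or columns of $\hat A$ are negated.

**Lemma 4.1** *Let $\hat A$ be fully indecomposable and satisfy (2.5). Then $\hat A$ is SNS. If $A$ is a fully indecomposable SNS pattern of the same order whose support is contained in that of $\hat A$, then negating suitable rows and columns of $\hat A$ gives a certificate for $A$.*

*Proof.* Suppose that a matrix with pattern $\hat A$ has a null vector $v\ne0$. The signs of $v$ make every row that meets its support mixed. By Lemma 2.2 they extend to a vector for which all rows are mixed. Then all $\chi_i\ge1$ by (2.4), contrary to (2.5).

The restriction of $\hat A$ to the support of $A$ is therefore SNS. The rest is the uniqueness of SNS signings (cf. [1, 11]). The ratio of the two signings has the same product on all perfect matchings. After negating rows, it equals $+1$ on a fixed perfect matching. Contracting this matching gives a strongly connected digraph in which every directed cycle has product $+1$. The ratio is thus a product of vertex signs, which can be found along a spanning tree. □

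**Lemma 4.2** *Let $G$ be a 2-connected plane bipartite graph with $N$ rows and $N$ columns. Then $G$ has a signing $\hat A$ that satisfies (2.5). The 2-tree of a row may be any triangulation of the cyclic order of its neighbors, or a single edge if the row has degree two.*

*Proof.* Take a Kasteleyn signing [9], for which the product of the signs around every face of length $2k$ is $(-1)^{k-1}$. The condition on the outer face follows from the others by Euler's formula.

Two consecutive edges $ij,ij'$ at a row $i$ form a *corner*. Call it a *change* if $\hat a_{ij}\sigma_j\ne\hat a_{ij'}\sigma_{j'}$. Consider a face with vertices $j_1,i_1,\dots,j_k,i_k$ and put $j_{k+1}=j_1$. Define

$$\eta_1=1,\qquad \eta_{l+1}=-\eta_l\,\hat a_{i_lj_l}\hat a_{i_lj_{l+1}}.$$

Then $\eta_{k+1}=-1$. The corner at $i_l$ fails to be a change exactly when $\eta_l\sigma_{j_l}\ne\eta_{l+1}\sigma_{j_{l+1}}$.

In a local family any three coordinates have a joint distribution. So the probability of disagreement satisfies the triangle inequality, and

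$$\sum_{l=1}^k\Pr[\eta_l\sigma_{j_l}\ne\eta_{l+1}\sigma_{j_{l+1}}]\ge\Pr[\sigma_{j_1}\ne-\sigma_{j_1}]=1.$$

If $G$ has $E$ edges, it has $E$ corners and $E-2N+2$ faces. The expected number of changes is therefore at most $2N-2$. By (4.1), this number is $2\sum_i\mathbb E\chi_i$. □

A *4-sum* of two graphs whose intersection is a 4-cycle $C$ is their union, with some or none of the edges of $C$ deleted. A bipartite graph with a perfect matching has an SNS signing exactly when it has a Pfaffian orientation. We use the following consequence of the structure theorem of [15, 18].

**Theorem 4.3** (Robertson, Seymour and Thomas; McCuaig) *A brace with an SNS signing is either the Heawood graph, which is cubic with seven rows and seven columns, or is obtained from planar braces by repeated 4-sums. Such a decomposition can be found in polynomial time.*

**Theorem 4.4** *Let $A$ be a fully indecomposable SNS pattern. If $G(A)$ is planar or a brace, then a certificate for $A$ can be constructed in polynomial time.*

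*Proof.* The planar case follows from Lemmas 4.1 and 4.2.

For the Heawood graph take $\hat A=A$ and a triangle for each row. Then $\chi_i$ is the indicator that row $i$ is mixed, and a local family is a distribution on all seven signs. A vector $\sigma$ with all rows mixed would be a null vector of some matrix with pattern $A$. Hence (2.5) holds.

For the remaining braces we use induction on the decomposition, restoring all deleted edges. We construct a signing and 2-trees that satisfy (2.5) and the following property:

$(*)$ Every 4-cycle has sign product $-1$, and its two columns are adjacent in the 2-trees of both of its rows.

Note that the three 4-cycles of a $K_{2,3}$ cannot all have product $-1$.

For a planar brace, the signing of Lemma 4.2 is SNS by Lemma 4.1. The complement of any 4-cycle has a perfect matching, so the cycle has product $-1$. The 4-cycles through a row prescribe sides or chords of its polygon. If two of these chords crossed, planarity would force the two cycles to share their second row. This would give a $K_{2,3}$. So the chords extend to a triangulation, and $(*)$ holds.

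Now let two graphs with these properties, of orders $N_1$ and $N_2$, meet in a 4-cycle $C$. By $(*)$ we may negate rows and columns of the second so that the signings agree on $C$. At each row of $C$ the two 2-trees share exactly one edge, and their union is a 2-tree. By (4.1), its function $\chi$ is the sum of the two old functions, minus the indicator of a sign change on the shared edge.

Since $C$ has product $-1$, exactly one of its two rows has such a change. Hence

$$\sum_i\mathbb E\chi_i\le(N_1-1)+(N_2-1)-1=N-1,\qquad N=N_1+N_2-2.$$

A 4-cycle of the union that lies in neither part would have two opposite vertices on $C$ and one further vertex in each part. Together with $C$, it would give a $K_{2,3}$ in each part. Thus there is no such cycle, and $(*)$ is preserved.

We obtain a signed supergraph of $G(A)$ on the same vertices that satisfies (2.5). Lemma 4.1 completes the proof. □

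## 5 Complexity for General Sign Patterns

We reduce a general pattern to a brace by eliminating subsystems of at most half its order. This is a balanced form of the tight cut decomposition (cf. [12, 18]).

A *row shore* is a set of vertices with one more row than columns, whose columns have no neighbors outside it. A *column shore* is defined symmetrically. Single rows and single columns are shores. Every perfect matching has exactly one edge leaving each shore.

**Lemma 5.1** *Let $A$ be fully indecomposable of order $N$. In polynomial time one can partition $G(A)$ into shores, each with at most $N$ vertices, such that contracting every shore gives a brace $G'$.*

*Proof.* Start with the partition into single vertices. For any partition into shores, an edge between different shores joins a row shore to a column shore. The contracted graph is connected, and each of its edges lies in a perfect matching.

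Suppose it has order $N'$ and is not a brace. Delete two rows and two columns in all possible ways and apply a matching algorithm. This finds $k$ columns, $1\le k\le N'-2$, that meet exactly $k+1$ rows. These vertices form a row shore, and the remaining vertices form a column shore. Both correspond to shores of $G(A)$.

Merge the one that contains fewer vertices of $G(A)$, and repeat. The order decreases at each step and stays at least two. □

Now let $A$ also be SNS. Fix a perfect matching, and call the vertex of a shore that is matched outside it the *representative* of that shore. Let $\mathcal I$ and $\mathcal J$ be the rows and columns that are not representatives.

The pattern $A_{\mathcal I\mathcal J}$ is SNS. It is block triangular with one diagonal submatrix for each shore, the column shores coming first. So its blocks have order less than $N/2$.

Let $F\in\mathcal M(A,\Lambda)$. For values $w$ of the representative columns, let $u(w)$ be the unique extension of $w$ with $F_{\mathcal I}(u(w))=0$. Let $F'(w)$ consist of the representative components of $F(u(w))$.

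**Lemma 5.2** *The scaled map $\Delta F'$ belongs to $\mathcal M(A',\Delta^2)$, where $A'$ is an SNS pattern with graph $G'$. The pattern $A'$ can be computed in polynomial time.*

*Proof.* By (2.1), $F'(w)-F'(w')=B'(w-w')$, where $B'$ is the Schur complement of $B_{\mathcal I\mathcal J}$ in $B$. Let $i$ represent a row shore $X$ and let $j$ represent a column shore $Y$. Write $B[Z]$ for the submatrix on a vertex set $Z$. By the block triangular structure,

$$b'_{ij}=\pm\frac{\det B[X\cup Y]}{\det B[X\setminus i]\ \det B[Y\setminus j]}, \tag{5.1}$$

with a sign that does not depend on $B$. The denominator has a fixed sign and magnitude in $[1,\Delta]$.

If no edge joins $X$ to $Y$, the numerator vanishes. Otherwise, a perfect matching containing such an edge matches $X\cup Y$ within itself. Then $A[X\cup Y]$ is SNS, and the numerator has a fixed sign and magnitude in $[1,\Delta]$. Thus $B'$ has a fixed pattern $A'$ with graph $G'$, which can be read off by taking $B=A$.

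Multiplying all entries between $X$ and $Y$ by a positive number multiplies $b'_{ij}$ by that number and leaves the other entries of $B'$ unchanged. So every matrix with pattern $A'$ is a Schur complement of a matrix with pattern $A$, and is nonsingular. □

**Theorem 5.3** *Let $A$ be any SNS pattern of order $N\ge2$, and let $F\in\mathcal M(A,\Lambda)$. A point $u$ with $\|F(u)\|\le\epsilon$ can be found with*

$$(N\beta)^{O(\log N)}$$

*bit operations and evaluations of $F$, at points and tolerances of bit length polynomial in $N\beta$. If every block of $A$ is planar or a brace, the bound is $(N\beta)^{O(1)}$.*

*Proof.* Solve the blocks in triangular order, each to residual $\epsilon$. Later variables do not affect earlier residuals. By Lemma 2.1, the values already fixed have norm at most $\Delta(\|F(0)\|+1)$. Blocks of order one are solved by bisection. Planar blocks and braces are solved by Theorems 3.4 and 4.4. This proves the last statement.

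For any other block, which we again denote by $A$, form the map $\Delta F'$ of Lemma 5.2. Its graph is a brace, so Theorems 3.4 and 4.4 give $w$ with $\|F'(w)\|\le\epsilon/2$, using polynomially many evaluations of $F'$.

To evaluate $F'(w)$ with tolerance $\xi\le1$, solve $F_{\mathcal I}=0$ recursively, with $w$ fixed, to residual $\xi/(2N\Lambda\Delta)$. By Lemma 2.1 the result is within $\xi/(2N\Lambda)$ of $u(w)$. One evaluation of $F$ then suffices. A final call of this kind, with $\xi=\epsilon/2$, produces the required $u$.

Each recursive call concerns a restriction of the original $F$, so $\Lambda$ does not change. Its blocks have less than half the order of $A$. By Theorem 3.4 with $\Delta^2$ in place of $\Lambda$, the parameter $\beta$ increases by $O(N^5\log(N\Lambda))$ in such a call. Since the orders halve, the total increase along the recursion has the same bound.

There are at most $1+\log_2N$ levels, and each multiplies the work by $(N\beta)^{O(1)}$. □

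The lower bound on the slopes can be dropped for self-maps of a cube.

**Corollary 5.4** *Let $N\ge2$ and let $f:[0,1]^N\to[0,1]^N$ be $\Lambda$-Lipschitz. Let $C\in\{0,\pm1\}^{N\times N}$ be given, with $f_i$ nondecreasing in $x_j$, nonincreasing in $x_j$, or independent of $x_j$ according as $c_{ij}=1$, $-1$ or $0$. Suppose no directed cycle of $C$, including loops, has positive product. Then a point $x$ with $\|f(x)-x\|\le\epsilon$ can be found with $(N\log(\Lambda/\epsilon))^{O(\log N)}$ bit operations and evaluations of $f$.*

*Proof.* The pattern $A$ of $I-C$ is SNS. Let $\bar u$ be the projection of $u$ onto the cube. Put $\eta=\epsilon/(4N)$ and

$$F(u)=u-f(\bar u)+\eta Au.$$

Then $F/\eta\in\mathcal M(A,\lceil(\Lambda+2)/\eta\rceil)$. Use Theorem 5.3 to obtain $\|F(u)\|\le\epsilon/2$. This implies $\|u\|\le2$, and hence $\|\bar u-f(\bar u)\|\le\|u-f(\bar u)\|\le\epsilon$. □

## 6 The LCP and Infeasibility Detection

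We return to (1.1). Under (1.3) the diagonal of $M$ is nonnegative and every nonzero term of $\det(I+M)$ is positive. So the sign pattern $A$ of $I+M$ is SNS. Its graph is a brace if the digraph of $M$ is *strongly 2-connected*, that is, strongly connected and still so after any one vertex is deleted.

**Theorem 6.1** *Let $n\ge2$, let $M,q$ be rational with input length $L$, and let $M\in P_*$ satisfy (1.3). In $L^{O(\log n)}$ bit operations one can find an exact solution of (1.1) or determine that none exists. No bound on $\kappa$ is needed.*

*The running time is polynomial in $L$ if each block of $I+M$ is planar or a brace. In particular, this is so if $G(A)$ is planar or the digraph of $M$ is strongly 2-connected.*

*Proof.* After clearing denominators, assume that $M,q$ are integral, with entries bounded in absolute value by an integer $\mu\ge1$. For $0<\theta<1$, let $g_\theta$ act on each coordinate by

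$$g_\theta(\xi)=\theta\xi\quad(\xi\ge0),\qquad g_\theta(\xi)=\xi/\theta\quad(\xi\le0).$$

Put $c=n!(\mu+1)^n$ and $\theta_0=1/c$. The map

$$F(x)=c\,\big(Mx+q+g_{\theta_0}(x)\big)$$

belongs to $\mathcal M(A,c(\mu+c))$. Let $x^0$ be its zero and let $\mathcal B=\{i:x_i^0>0\}$.

Let $E_\theta$ be the diagonal matrix with entries $1$ on $\mathcal B$ and $\theta$ elsewhere. Let $E'_\theta$ have entries $\theta$ on $\mathcal B$ and $1$ elsewhere. Define $t(\theta)$ by the nonsingular system

$$(ME_\theta+E_\theta')\,t=-q,$$

and put $x(\theta)=E_\theta t(\theta)$ and $s(\theta)=-E'_\theta t(\theta)$. Then $s(\theta)=Mx(\theta)+q$ and $x(\theta_0)=x^0$.

By Cramer's rule, each $t_i$ is a ratio of integer polynomials in $\theta$. These have degree at most $n$, and the absolute values of the coefficients of each sum to at most $c$. This has two consequences.

First, every nonzero $x_i^0$ has magnitude at least $c^{-n-2}$. By Lemma 2.1, we can therefore determine $\mathcal B$ by applying Theorem 5.3 with $\beta=L^{O(1)}$.

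Second, a nonzero polynomial of this kind has no root in $(0,\theta_0]$, because its lowest nonzero term dominates the others. Hence throughout this interval $t_i(\theta)>0$ for $i\in\mathcal B$, and $t_i(\theta)\le0$ for $i\notin\mathcal B$.

Having found $\mathcal B$, solve the linear feasibility problem

$$s=Mx+q,\quad x,s\ge0,\quad s_i=0\ (i\in\mathcal B),\quad x_i=0\ (i\notin\mathcal B). \tag{6.1}$$

Any solution of (6.1) solves (1.1). It remains to show that (6.1) is feasible whenever (1.1) has a solution $(x^*,s^*)$.

Put $\zeta=\|(x^*,s^*)\|$ and $p_i=(x_i(\theta)-x_i^*)(s_i(\theta)-s_i^*)$. Expanding the product in each of the cases $i\in\mathcal B$ and $i\notin\mathcal B$ gives

$$p_i\le\theta|t_i|(\zeta-|t_i|)\le\theta\zeta^2/4.$$

By (1.2) applied to $x(\theta)-x^*$, each $p_i$ is at least $-(1+4\kappa)n\theta\zeta^2/4$. Therefore

$$|t_i|(|t_i|-\zeta)\le(1+4\kappa)n\zeta^2/4.$$

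So $t(\theta)$ is bounded as $\theta\to0$, and any limit point of $(x(\theta),s(\theta))$ satisfies (6.1). □

**Corollary 6.2** *Let $n\ge2$, let $M,q$ be rational, and suppose that every matrix with the sign pattern of $M$ is a $P$-matrix. Then the unique solution of (1.1) can be computed in $L^{O(\log n)}$ bit operations.*

## 7 Concluding Remarks

- For matrices satisfying (1.3), neither the algorithm nor its complexity depends on $\kappa$. Finiteness of $\kappa$ is used only to conclude that (1.1) is unsolvable when (6.1) is infeasible.
- We have not obtained a polynomial bound for all matrices satisfying (1.3). The only loss is the depth of the recursion in Theorem 5.3. Depth $d$ gives the bound $(N\beta)^{O(d)}$.
- The exponents are large, and no claim of practical efficiency is made.
- The method relies on the sign pattern. It does not settle the complexity of the general $P_*$-matrix LCP.
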